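# A Necessary Maximum Principle for Drift Control of Lévy Processes of Finite Variation under an Almost Sure Terminal Constraint, with Applications to Finance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an almost sure terminal constraint has an integrable Lagrange multiplier. The noise is an additive, square integrable Lévy process, and the drift is steered in all directions at a convex cost growing like $|u|^\gamma$, $1<\gamma<2$. Under smoothness and growth assumptions, we show that if the noise has finite variation, every optimal control satisfies the maximum principle with a pointwise transversality condition, for an arbitrary closed target. For every noise of infinite variation, this fails for some half-space. The results are applied to emission caps and to liquidation.

**Key words and phrases:** Lévy processes, necessary maximum principle, terminal constraint, transversality, strict local martingale.

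**MSC (2020):** 93E20, 49K45, 60G51, 60H10, 91G80.

## 0 Introduction

Framstad, Øksendal and Sulem [5, Example 3.3] observe that their sufficient maximum principle survives a constraint on $X(T)$ imposed with probability one, if the terminal condition of the adjoint equation is replaced by a transversality condition. They find the adjoint process by an explicit guess. Dahl and Stokkereit [3] develop a related verification method with a random multiplier. The question studied here is whether such an adjoint process *must exist* when the controller cannot switch off the noise.

Necessary conditions under finitely many expectation constraints are due to Peng [10] and, with jumps, to Tang and Li [14]. For almost sure constraints, Ji and Zhou [6] treat the terminal state as the control, which requires the control to act invertibly on the diffusion coefficient. Liu, Lü, Zhang and Zhang [8] obtain multipliers under a finite codimensionality condition. Drift control with homogeneous costs has been solved through singular backward equations for the value; see Kruse and Popier [7] and Dolinsky, Gottesman and Gurel-Gurevich [4]. That multipliers of almost sure constraints can be singular is known from stochastic programming [11]. We know of no earlier criterion for their integrability in terms of the noise.

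For the systems described in Section 1, the criterion is finite variation (Corollary 1.4). The main part is Theorem 1.1. It needs no constraint qualification, no convexity or regularity of the target, and no concavity in the state.

The proof starts from another observation in [5]: the adjoint process $r$ is the jump of the gradient of the value function. We show that $r(\cdot,z)$ also measures the loss from following the optimal path at a displacement $z$ (Section 2). If the displacement is removed during the last $|z|$ units of time, the loss is $O(|z|)$. This bound can be integrated against the Lévy measure exactly when the jumps have finite variation (Section 3). Section 4 gives two applications.

## 1 The maximum principle with a terminal constraint

Let

$$L(t)=\sigma B(t)+\int_0^t\!\!\int z\,\tilde N(ds,dz)$$

be a Lévy process in $\mathbf R^n$ whose Lévy measure $\lambda$ satisfies $\int|z|^2d\lambda<\infty$. Here $B$ is an $m$-dimensional Brownian motion, $\sigma$ has rank $m$, and $m=0$ is allowed. Thus $L$ has finite variation if and only if $m=0$ and $\int|z|\,d\lambda<\infty$.

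We use the augmented filtration of $L$, so that $\mathcal F_{T^-}=\mathcal F_T$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The letter $C$ denotes constants that may change from line to line.

Fix $\gamma\in(1,2)$ and put $\kappa=\gamma/(\gamma-1)>2$. A *control* is a predictable $\mathbf R^n$-valued process $u$ with $\mathbb E\int_0^T|u|^\gamma dt<\infty$. The state is given by

$$dX(t)=\{b(t,X(t))+u(t)\}\,dt+dL(t);\qquad X(0)=x_0. \tag{1}$$

Let $K\subset\mathbf R^n$ be closed and nonempty. A control is *admissible* if $X(T)\in K$ a.s. An admissible control is *optimal* if it maximizes, among admissible controls,

$$J(u)=\mathbb E\Big[\int_0^T\ell(t,X(t),u(t))\,dt+g(X(T))\Big],\qquad \ell(t,x,u)=f(t,x)-c(u).$$

The following assumptions are in force throughout.

**(A1)** The functions $b,f,g$ are continuous. Their $x$-derivatives exist and are bounded and Lipschitz in $x$, uniformly in $t$.

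**(A2)** The cost $c$ is the convex conjugate of a function $h\in C^2(\mathbf R^n)$ with $h(0)=0$, $\nabla h(0)=0$ and
$$C^{-1}|p|^{\kappa-2}\,\mathrm{Id}\le\nabla^2h(p)\le C(1+|p|)^{\kappa-2}\,\mathrm{Id}.$$

The basic example is $c(u)=|u|^\gamma/\gamma$. Taylor's formula gives

$$D(\bar p,p):=h(\bar p)-h(p)-\nabla h(p)\cdot(\bar p-p)\ge C^{-1}|\bar p-p|^\kappa. \tag{2}$$

Hence $\nabla c=(\nabla h)^{-1}$ is Hölder continuous with exponent $\gamma-1$, and

$$0\le c(u+v)-c(u)-\nabla c(u)\cdot v\le C|v|^\gamma,\qquad|\nabla c(u)|^\kappa\le C|u|^\gamma. \tag{3}$$

We also have $c\ge c(0)=0$, $\;c(u)\ge C^{-1}|u|^\gamma-C$ and $D(\bar p,\nabla c(u))=c(u)+h(\bar p)-\bar p\cdot u$.

Admissible controls exist, by the classical bridge construction (cf. [9]). Let $M$ be a Lévy martingale with $\mathbb E|M(1)|^2=\varsigma^2<\infty$. For $t=T-\tau\le s<T$ put

$$I(s)=\int_t^s\frac{dM(s')}{T-s'},\qquad Y(s)=x+\frac{s-t}{\tau}(y-x)+(T-s)I(s). \tag{4}$$

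Since $\mathbb E|I(s)|^2\le\varsigma^2/(T-s)$, we have

$$dY=\Big\{\frac{y-x}\tau-I\Big\}ds+dM,\qquad \mathbb E\int_t^T|I|^\gamma ds\le C\varsigma^\gamma\tau^{1-\gamma/2},\qquad Y(T)=y. \tag{5}$$

For $M=L$, the control $(y-x)/\tau-I-b(s,Y)$ therefore steers the state from $x$ to $y$.

The terms of the Hamiltonian of [5] that contain $q$ and $r$ depend here on neither $x$ nor $u$. We omit them and put

$$H(t,x,u,p)=\ell(t,x,u)+(b(t,x)+u)\cdot p.$$

The *Fréchet normal cone* $N_K(x)$ consists of the vectors $v$ with $v\cdot(y-x)\le o(|y-x|)$ as $y\to x$ in $K$. For convex $K$ it is the usual normal cone.

We say that an admissible pair $(\hat u,\hat X)$ *satisfies the maximum principle* if there is a solution of the adjoint equation

$$dp(t)=-a(t)\,dt+q(t)\,dB(t)+\int r(t,z)\,\tilde N(dt,dz),\qquad a(t):=\nabla_xH(t,\hat X(t),\hat u(t),p(t)), \tag{6}$$

such that $p+\int_0^\cdot a\,dt$ is a martingale on the closed interval $[0,T]$, and

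$$\hat u(t)=\nabla h(p(t))\quad dt\times dP\text{-a.e.}, \tag{7}$$

$$\Lambda:=\nabla g(\hat X(T))-p(T)\in N_K(\hat X(T))\quad\text{a.s.} \tag{8}$$

Condition (7) says that $\hat u(t)$ maximizes $H$. The integrable random vector $\Lambda$ is the multiplier of the constraint.

**Theorem 1.1.** *Suppose $L$ has finite variation. Then every optimal pair satisfies the maximum principle, and*

$$\mathbb E\sup_{t\le T}|p(t)|^k<\infty\qquad\text{for all }0<k<\frac1{\gamma-1}. \tag{9}$$

The next result adapts the verification theorem of [5] to adjoint processes that need not be square integrable.

**Theorem 1.2.** *Suppose $K$ is convex and $g$ is concave.*

*(i) If an admissible pair satisfies the maximum principle and $x\mapsto\max_uH(t,x,u,p(t))$ is concave $dt\times dP$-a.e., then the pair is optimal.*

*(ii) If $b(t,\cdot)$ is affine and $f(t,\cdot)$ is concave, then there is a unique optimal control.*

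**Theorem 1.3.** *Suppose one of the following holds:*

*(a) $n=1$ and $L$ has infinite variation;*

*(b) $K$ is a finite intersection of half-spaces $\{\theta_i\cdot x\le\alpha_i\}$, and each $\theta_i\cdot L$ has infinite variation;*

*(c) $m=n$.*

*Then the maximum principle can hold only with $\Lambda=0$. If in addition $b$ is bounded and $K\subset\{\theta\cdot x\le\alpha\}$, where $\theta\cdot L$ has infinite variation, then no admissible pair satisfies it.*

If $L$ has infinite variation, so has one of its coordinates. Taking $b=f=g=0$ and the corresponding half-space, we get from the three theorems:

**Corollary 1.4.** *Fix $L$ and $c$. The maximum principle is necessary for optimality for all $b,f,g$ satisfying (A1) and all closed nonempty $K$ if and only if $L$ has finite variation.*

We prove Theorems 1.2 and 1.3 here, and Theorem 1.1 in Section 3. Existence of an optimal control is asserted only in the setting of Theorem 1.2(ii).

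**Proof of Theorem 1.2.** (i) Let $(u,X)$ be admissible and put $\xi=X-\hat X$, an absolutely continuous process. We have $\max_uH=f+b\cdot p+h(p)$. By concavity and (7),

$$J(u)-J(\hat u)\le\mathbb E\Big[\int_0^T(a\cdot\xi-p\cdot\xi')\,dt+\nabla g(\hat X(T))\cdot\xi(T)\Big]. \tag{10}$$

Replace $\xi$ on the right by the bounded process $\xi_R=\xi\,(1+|\xi|^2/R^2)^{-1/2}$. Since $p$ is of class (D), integration by parts turns the right side into $\mathbb E[\Lambda\cdot\xi_R(T)]$. This is nonpositive by (8).

Now let $R\to\infty$. We have $|\xi_R|\le|\xi|$ and $|\xi_R'|\le|\xi'|$, both in $L^\gamma(dt\times dP)$, while $p,a\in L^\kappa(dt\times dP)$ by (3). Dominated convergence shows that (10) is nonpositive.

(ii) The admissible controls form a nonempty closed convex subset of $L^\gamma(dt\times dP)$. On it, $-J$ is continuous, strictly convex and coercive. $\square$

**Remark 1.5.** The transversality condition in [5] is an averaged one. For convex $K$, condition (8) is equivalent to $\mathbb E[\Lambda\cdot(X(T)-\hat X(T))]\le0$ for all admissible $X$ with $X-\hat X$ bounded. To deduce (8), switch at time $t<T$, on an arbitrary event in $\mathcal F_t$, to the bridge ending at $y\in K$. Test with $\hat X+\xi_1$ and let $t\uparrow T$. So the failure in Corollary 1.4 also concerns the averaged condition.

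For Theorem 1.3 we need the following lemma.

**Lemma 1.6.** *If $u$ has a.s. bounded paths and $\theta\cdot L$ has infinite variation, then $\theta\cdot X(T)$ has no atoms.*

*Proof.* Put $Z=\theta\cdot X$ and suppose $\alpha$ is an atom. For some $R$, the event $F$ that $Z(T)=\alpha$ and the drift of $Z$ is bounded by $R$ has positive probability. Let $\Pi(t)=P(F\mid\mathcal F_t)$ and

$$\psi(\tau,x)=P(|x+\theta\cdot L(\tau)-\alpha|\le R\tau).$$

Independence of increments gives $\Pi(t)\le\psi(T-t,Z(t))$. Since $\psi$ is upper semicontinuous, this holds a.s. for all $t<T$ simultaneously, and also for left limits.

On $F$ we have $\Pi(t)\to1$ as $t\uparrow T$. So $\psi(T-t,Z(t))$ and $\psi(T-t,Z(t^-))$ both exceed $1/2$ for all $t$ near $T$.

If $\sigma^\top\theta\ne0$ this is impossible, because $\psi(\tau,x)\le C\sqrt\tau$. Otherwise, note that two intervals of probability greater than $1/2$ must meet. Hence $|\Delta Z(t)|\le2R(T-t)$ for all $t$ near $T$. But the number of jumps in $(T-\delta,T)$ violating this bound is Poisson with mean $\int\min\{\delta,|\theta\cdot z|/(2R)\}\,d\lambda=\infty$, for every $\delta\in(0,T)$. This is a contradiction. $\square$

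**Proof of Theorem 1.3.** By (7), $\hat u$ has a version with bounded paths. Let $K_0$ be the set of $x\in K$ with $N_K(x)\ne\{0\}$.

In case (a), each point of $K_0$ is isolated in $K$ from one side, so $K_0$ is countable. In case (b), $K_0$ lies in the hyperplanes $\{\theta_i\cdot x=\alpha_i\}$. In both cases Lemma 1.6 gives $\hat X(T)\notin K_0$ a.s. In case (c), no point of $K_0$ is a density point of $K$, so $K_0$ is Lebesgue null. Moreover $\hat X(T)$ has a density, by Girsanov's theorem applied to truncations of the drift. Thus $\Lambda=0$ in all three cases.

For the last assertion, let $\Gamma'=\nabla_xb(t,\hat X)\Gamma$ with $\Gamma(0)=\mathrm{Id}$. Both $\Gamma$ and $\Gamma^{-1}$ are bounded, and $\Gamma^\top p+\int_0^\cdot\Gamma^\top\nabla_xf\,dt$ is a martingale. As $p(T)=\nabla g(\hat X(T))$ is bounded, $p$ and $\hat u$ are bounded by a constant. Hence $\theta\cdot L(T)\le\theta\cdot\hat X(T)+C\le\alpha+C$ a.s. This is impossible, since a real Lévy process of infinite variation has support $\mathbf R$ at each positive time [12, Theorem 24.10]. $\square$

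## 2 Relation to dynamic programming

In this section $L$ may have infinite variation.

Let $(u,X)$ solve (1), and let $\xi$ be adapted and absolutely continuous. Then $X+\xi$ is the state corresponding to

$$u^\xi=u+\xi'-b(t,X+\xi)+b(t,X).$$

With $p=\nabla c(u)$ and $a=\nabla_xH(t,X,u,p)$, it follows from (3) and (A1) that

$$\ell(t,X+\xi,u^\xi)-\ell(t,X,u)\ge a\cdot\xi-p\cdot\xi'-C(|\xi'|^\gamma+|\xi|^\gamma)-C|p|\,(|\xi|\wedge|\xi|^\gamma). \tag{11}$$

For $t<T$, let $V(t,x)$ be the value of the constrained problem started from $X(t)=x$, with controls adapted to the increments of $L$ after $t$.

**Lemma 2.1.** *The function $V$ is continuous on $[0,T)\times\mathbf R^n$. For each $t_1<T$ there is $C_1$ such that, for $t\le t_1$,*

$$|V(t,x)|\le C_1(1+|x|)^\gamma,\qquad|V(t,x)-V(t,x')|\le C_1(1+|x|+|x'|)^{\gamma-1}|x-x'|. \tag{12}$$

*For every control and initial point, $V(t,X(t))+\int_0^t\ell\,ds$ is a supermartingale on $[0,T)$. For admissible controls,*

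$$\mathbb E_t\Big[\int_t^T\ell\,ds+g(X(T))\Big]\le V(t,X(t)), \tag{13}$$

*with equality if the control is optimal.*

*Proof.* The bridge to a fixed point of $K$ bounds $V$ from below. By Gronwall's lemma and the coercivity of $c$, the reward of any control is at most $C(1+|x|)-C^{-1}\mathbb E\int|u|^\gamma ds$. This proves the first bound. It also shows that controls within $1$ of the optimal value satisfy

$$\mathbb E\int_t^T|u|^\gamma ds\le C_1(1+|x|)^\gamma. \tag{14}$$

Apply (11) to such controls with $\xi(s)=y(T-s)/(T-t)$ and $|y|\le1$. This gives $V(t,x+y)\ge V(t,x)-C_1(1+|x|)^{\gamma-1}|y|$, and the second bound follows.

If the path of $L$ up to $t$ is frozen, an admissible control is a.s. admissible for $(t,X(t))$. This gives (13).

Conversely, any control can be continued admissibly after $t$ with conditional reward at least $V(t,X(t))-\epsilon$. To do so, partition $\mathbf R^n$ into countably many small Borel cells. Choose a nearly optimal control for one point of each cell, and move it to the starting point $X(t)$ by the variation just used. The result lies in $L^\gamma$ by (14).

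This yields equality in (13) for optimal controls, and also

$$V(s,x)=\sup_u\mathbb E\Big[\int_s^t\ell\,ds'+V(t,X(t))\Big];\qquad s<t<T,\quad X(s)=x.$$

Freezing the past gives the supermartingale property. The supremum may be restricted to controls obeying the bound (14). For these, $\mathbb E|X(t)-x|^\gamma\to0$ uniformly as $t-s\to0$. Continuity in time now follows from (12) and $c\ge c(0)=0$. $\square$

From now on $(\hat u,\hat X)$ is an optimal pair.

**Lemma 2.2.** *There is a solution of (6) and (7) on $[0,T)$ such that $p$ is càdlàg, $p\in L^\kappa(dt\times dP)$, and $p+\int_0^\cdot a\,dt$ is an $L^\kappa$ martingale on each $[0,t_1]$ with $t_1<T$.*

*Proof.* Put $p=\nabla c(\hat u)$ and $U=p+\int_0^\cdot a\,dt$. Both lie in $L^\kappa(dt\times dP)$ by (3).

Let $\xi$ be adapted, with bounded derivative and $\xi(0)=\xi(T)=0$. Applying (11) to $\pm\epsilon\xi$ and letting $\epsilon\downarrow0$ gives $\mathbb E\int_0^TU\cdot\xi'\,dt=0$.

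Let $s<t$ be Lebesgue points of $U:[0,T)\to L^\kappa(P)$. Take $\xi'=\delta^{-1}\alpha\,(1_{(s,s+\delta]}-1_{(t,t+\delta]})$ with $\alpha$ bounded and $\mathcal F_s$-measurable. Letting $\delta\downarrow0$ gives $\mathbb E_sU(t)=U(s)$. So $U$ agrees a.e. with a càdlàg martingale on $[0,T)$, and we modify $p$ accordingly. The martingale representation theorem provides predictable $q$ and $r$. $\square$

We next estimate the cost of returning to the optimal path. Let $S$ be a stopping time and let $y$ be $\mathcal F_S$-measurable. On $\{S<T\}$ put $\xi(s)=y(T-s)/(T-S)$. Integrating $\mathbb E_Sp(s)=p(S)-\mathbb E_S\int_S^sa\,ds'$ over $s\in(S,T)$ gives

$$\mathbb E_S\int_S^T(a\cdot\xi-p\cdot\xi')\,ds=p(S)\cdot y.$$

Hence, by (11),

$$\begin{aligned}&\mathbb E_S\int_S^T\{\ell(s,\hat X+\xi,\hat u^\xi)-\ell(s,\hat X,\hat u)\}\,ds\\&\qquad\ge p(S)\cdot y-C(T-S)^{1-\gamma}|y|^\gamma-C(|y|\wedge|y|^\gamma)\,\mathbb E_S\int_S^T|p|\,ds.\end{aligned} \tag{15}$$

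Write $\bar p\in\partial V(t,x)$ if $V(t,x+y)\ge V(t,x)+\bar p\cdot y-o(|y|)$ as $y\to0$. Part (i) below is a nonsmooth form of [5, Theorem 2.1]. Inclusions of this type for $p$ are familiar in unconstrained problems; see [1], [13] and [15]. Part (ii) is the estimate on which Theorem 1.1 rests.

**Theorem 2.3.** *(i) Almost surely, $p(t)\in\partial V(t,\hat X(t))$ for all $t<T$. For $\lambda$-a.e. $z$,*

$$p(t)+r(t,z)\in\partial V(t,\hat X(t)+z)\qquad dt\times dP\text{-a.e.} \tag{16}$$

*(ii) There is a constant $C$ such that, for $\lambda$-a.e. $z$ and all $\tau\in(0,T)$,*

$$\mathbb E\int_0^{T-\tau}D\big(p(t)+r(t,z),\,p(t)\big)\,dt\le C\big(|z|+|z|^\gamma\tau^{1-\gamma}\big). \tag{17}$$

*Proof.* (i) Take $S=t$ and $y$ deterministic in (15). Freezing the past and using Lemma 2.1, we get

$$V(t,\hat X(t)+y)\ge V(t,\hat X(t))+p(t)\cdot y-C|y|^\gamma\Big\{(T-t)^{1-\gamma}+\mathbb E_t\int_0^T|p|\,ds\Big\}.$$

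By continuity of $V$ and right continuity of the processes, this holds a.s. for all $t<T$ and all $y$. This is the first assertion.

At a jump time, $\Delta\hat X=\Delta L$ and $\Delta p=r(t,\Delta L)$. So the predictable set of $(\omega,t,z)$ where $p(t^-)+r(t,z)\notin\partial V(t,\hat X(t^-)+z)$ is not charged by the jump measure. It is then not charged by the compensator either, which gives (16).

(ii) Fix $z$ satisfying (16), and put

$$t_1=T-\tau,\qquad Y=\hat X+z,\qquad v=\hat u-b(t,Y)+b(t,\hat X),\qquad\bar p=p+r(\cdot,z).$$

Then $Y$ is the state for the control $v$, started from $x_0+z$. By Lemma 2.1, $\phi(t)=\mathbb EV(t,Y(t))$ is continuous on $[0,t_1]$.

Let $w$ be bounded and predictable. For $\delta\le t\le t_1$, vary $Y$ on $[t-\delta,t]$ by $\xi(s)=\int_{t-\delta}^sw\,ds'$. Then $\xi=O(\delta)$ and $v^\xi=v+w+O(\delta)$. Since $\mathbb E|\nabla c(v+w)|$ is essentially bounded on $[0,t_1]$, the supermartingale property gives

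$$\begin{aligned}\phi(t-\delta)-\phi(t)\ge{}&\mathbb E\int_{t-\delta}^t\ell(s,Y,v+w)\,ds-O(\delta^2)\\&+\mathbb E\Big[V\Big(t,Y(t)+\int_{t-\delta}^tw\,ds\Big)-V(t,Y(t))\Big].\end{aligned}$$

Divide by $\delta$, integrate over $t\in[\delta,t_1]$ and let $\delta\downarrow0$. The last difference quotient is dominated, by (12). Its lower limit is a.e. at least $\bar p(t)\cdot w(t)$, by (16) and Lebesgue's differentiation theorem. Fatou's lemma yields

$$\phi(0)-\phi(t_1)\ge\mathbb E\int_0^{t_1}\{\ell(t,Y,v+w)+\bar p\cdot w\}\,dt.$$

Choose $w=\nabla h(\bar p)-v$ where this vector has length at most $R$, and $w=0$ elsewhere. On the first set the integrand equals $\ell(t,Y,v)+D(\bar p,\nabla c(v))$. Letting $R\to\infty$, we obtain

$$\mathbb E\int_0^{t_1}D(\bar p,\nabla c(v))\,dt\le V(0,x_0+z)-\mathbb E\Big[\int_0^{t_1}\ell(t,Y,v)\,dt+V(t_1,Y(t_1))\Big]. \tag{18}$$

By (12) at time $0$, we have $V(0,x_0+z)\le J(\hat u)+C(|z|+|z|^\gamma)$.

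For the last expectation in (18), use (11) with $\xi=z$ on $[0,t_1]$, and (15) with $S=t_1$ and $y=z$. Since $\mathbb E[p(t_1)+\int_0^{t_1}a\,dt]=p(0)$, that expectation is at least

$$J(\hat u)+p(0)\cdot z-C|z|^\gamma\tau^{1-\gamma}.$$

Thus the right side of (18) is at most $C(|z|+|z|^\gamma\tau^{1-\gamma})$, with $C$ independent of $z$ and $\tau$.

Finally, $|v-\hat u|\le C|z|$. Convexity of $c$, (2) and Young's inequality give

$$\begin{aligned}D(\bar p,p)-D(\bar p,\nabla c(v))&=c(\hat u)-c(v)+\bar p\cdot(v-\hat u)\\&\le(\bar p-p)\cdot(v-\hat u)\le\tfrac12D(\bar p,p)+C|z|^\gamma.\end{aligned}$$

This proves (17). $\square$

## 3 Proof of the necessary maximum principle

We now assume $m=0$ and $\int|z|\,d\lambda<\infty$, and prove Theorem 1.1.

Put $\rho(t,z)=\min\{1,(T-t)/|z|\}$ and let $\beta>\gamma-1$. Multiply (17) by $\beta\tau^{\beta-1}|z|^{-\beta}$ and integrate over $0<\tau<|z|\wedge T$. The left side acquires the weight $\rho^\beta$, and the right side is at most $C_\beta|z|$. Therefore

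$$\mathbb E\int_0^T\!\!\int\rho(t,z)^\beta\,D\big(p(t)+r(t,z),p(t)\big)\,d\lambda(z)\,dt<\infty. \tag{19}$$

**Step 1: Integrability.** Let $1<k<1/(\gamma-1)=\kappa/\gamma$. We can choose $\beta>\gamma-1$ so that $\beta':=\beta k/(\kappa-k)<1$. We have

$$|r|^k\le\rho^\beta|r|^\kappa+\rho^{-\beta'},\qquad\int_0^T1_{\{|z|>T-t\}}\,\rho^{-\beta'}dt\le\frac{|z|}{1-\beta'}.$$

With (2) and (19) this gives

$$\mathbb E\int_0^T\!\!\int_{|z|>T-t}\big(1+|r(t,z)|^k\big)\,d\lambda(z)\,dt<\infty. \tag{20}$$

Take a $C^2$ function $\Phi\ge0$ with $\Phi(p)=0$ for $|p|\le1$ and $\Phi(p)=|p|^k$ for $|p|\ge2$. By (A2), $\pm\nabla^2\Phi\le C\nabla^2h$. Hence

$$|\Phi(p+r)-\Phi(p)-\nabla\Phi(p)\cdot r|\le C\min\{D(p+r,p),\ 1+\Phi(p)+|r|^k\}.$$

Also $|\nabla\Phi(p)\cdot a|\le C(1+\Phi(p))$.

Apply Itô's formula, using the first bound in the minimum for $|z|\le T-t$ and the second for $|z|>T-t$. After localization, (19) and (20) give, for every stopping time $S\le t_1<T$,

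$$\mathbb E\Phi(p(t\wedge S))\le C+C\int_0^t\{1+\lambda(|z|>T-s)\}\,\mathbb E\Phi(p(s\wedge S))\,ds.$$

Here $C$ does not depend on $S$ or $t_1$, and the expression in braces is integrable on $[0,T]$. Gronwall's lemma gives $\mathbb E|p(S)|^k\le C$.

Taking first passage times, we get $P(\sup_{t<T}|p(t)|>x)\le Cx^{-k}$. As $k<1/(\gamma-1)$ was arbitrary, (9) follows for the supremum over $[0,T)$. The martingale $p+\int_0^\cdot a\,dt$ is thus uniformly integrable, and it extends to $[0,T]$ with $p(T)=p(T^-)$.

It remains to prove (8). We use the version $\hat u=\nabla h(p)$, which converges at $T$. The plan is to aim at a nearby point of $K$ shortly before $T$, and to return to $\hat X$ if a large jump intervenes.

**Step 2: A competing control.** Let $\tau=2^{-j}$, $t=T-\tau$ and $\mu=\int z\,d\lambda$. By dominated convergence,

$$\varepsilon:=\tau^{-1}\int_{|z|\le\tau}|z|^2d\lambda+\tau^{2-\gamma}\int_{|z|>\tau}|z|^{\gamma-1}d\lambda\to0\qquad\text{as }j\to\infty.$$

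Note that $\tau\lambda(|z|>\tau)\le\varepsilon$.

Fix an integer $R$ and a point $y$ in a countable dense subset of $K$. We modify $\hat u$ after time $t$ on the event

$$\{|\hat X(t)|+|\hat u(t)|\le R,\ \ |y-\hat X(t)|\le R\tau\}\in\mathcal F_t, \tag{21}$$

and work on this event. Constants may depend on $R$, but not on $j$ or $y$. The symbol $o(1)$ denotes random variables that do not depend on $y$ and tend to zero a.s. as $j\to\infty$. We shall use Hunt's lemma: if $Z_j\to0$ a.s. and $\sup_j|Z_j|$ is integrable, then $\mathbb E_{T-2^{-j}}Z_j\to0$ a.s.

Let $S$ be the first time after $t$ at which $|\Delta L|>\tau$, or $T$ if there is none before $T$. Let $Y$ be the bridge (4) from $\hat X(t)$ to $y$, with $M$ the compensated sum of the jumps of size at most $\tau$. Thus $\varsigma^2\le\tau\varepsilon$. On $(t,S]$ use the control

$$u(s)=\frac{y-\hat X(t)}\tau-I(s)+\int_{|z|>\tau}z\,d\lambda-b(s,Y(s)).$$

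Its state $X$ equals $Y$ on $[t,S)$, and $X(T)=y$ a.s. on $\{S=T\}$. Put

$$\bar u=\frac{y-\hat X(t)}\tau+\mu-b(T,\hat X(t)).$$

Then $|\bar u|\le C$, and (5) and (A1) give

$$\mathbb E_t\int_t^S|u-\bar u|^\gamma ds\le o(1)\,\tau, \tag{22}$$

with a deterministic $o(1)$. Define

$$\xi=X-\hat X,\qquad\zeta=\sup_{[t,S]}|\xi|,\qquad A=\tau+\mathbb E_t\int_t^S|\hat u|^\gamma ds<\infty.$$

Gronwall's lemma gives $\zeta\le C\int_t^S|u-\hat u|\,ds$. Consequently

$$\mathbb E_t\zeta\le CA,\qquad\mathbb E_t\zeta^\gamma\le C\tau^{\gamma-1}A,\qquad\Big|\xi(S)-\int_t^S(u-\hat u)\,ds\Big|\le C\tau\zeta. \tag{23}$$

On $\{S<T\}$ continue with $\hat u^\xi$, where $\xi(s)=\xi(S)(T-s)/(T-S)$. On that event $X(T)=\hat X(T)\in K$.

**Step 3: The cost of a large jump.** On $\{S<T\}$ put $\eta=\tau\rho(S,\Delta L(S))$, so that $\eta\le T-S\le\tau$. Young's inequality gives $\alpha\zeta\le\eta\alpha^\kappa+\eta^{1-\gamma}\zeta^\gamma$ for all $\alpha\ge0$.

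By (15), the $\mathcal F_S$-conditional loss after $S$ is therefore at most $CW$, where

$$W=1_{\{S<T\}}\Big\{\eta^{1-\gamma}\zeta^\gamma+\tau(1+|p(S^-)|^\kappa)+\eta\,|r(S,\Delta L(S))|^\kappa+\tau\,\mathbb E_S\!\int_t^T|p|^\kappa ds\Big\}.$$

Taking $\alpha=1$ also shows that $\zeta1_{\{S<T\}}\le W$.

The running supremum of $|\xi|$ is predictable. By the compensation formula and (23), the first term of $W$ has $\mathcal F_t$-conditional mean at most

$$\mathbb E_t[\zeta^\gamma]\int_t^T\!\!\int_{|z|>\tau}\Big(\frac{|z|}{\tau(T-s)}\Big)^{\gamma-1}d\lambda(z)\,ds\le C\varepsilon A.$$

Since $\int_S^T|\xi'|^\gamma ds\le\eta^{1-\gamma}\zeta^\gamma$, this also shows that the new control is in $L^\gamma$, and hence admissible.

By the compensation formula and (3), the second term has conditional mean

$$\tau\lambda(|z|>\tau)\,\mathbb E_t\int_t^S(1+|p|^\kappa)\,ds\le C\varepsilon A.$$

The last two terms together have conditional mean at most

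$$\tau\,\mathbb E_t\int_t^T\Big\{\int\rho\,|r|^\kappa d\lambda+|p|^\kappa\Big\}ds.$$

This is $o(1)\tau$, by (2), (19) with $\beta=1$, and Hunt's lemma. Altogether,

$$\mathbb E_tW\le o(1)A. \tag{24}$$

**Step 4: Comparison.** Put $c_t(v)=c(v)-\nabla g(\hat X(t))\cdot v$. On $\{S=T\}$, (A1) gives

$$g(y)-g(\hat X(T))\ge\nabla g(\hat X(t))\cdot\xi(S)-C\tau\zeta-C\zeta^\gamma.$$

The integral of $f$ over $[t,S]$ changes by at most $C\tau\zeta$. By the last bound in (23), the conditional gain from using $u$ instead of $\hat u$ is thus at least

$$\mathbb E_t\Big[\int_t^S\{c_t(\hat u)-c_t(u)\}\,ds-C(\tau\zeta+\zeta^\gamma+W)\Big].$$

This gain is nonpositive by Lemma 2.1. Using (22)–(24) and $P(S<T\mid\mathcal F_t)\le\varepsilon$, we get

$$\mathbb E_t\int_t^Sc_t(\hat u)\,ds\le\tau c_t(\bar u)+o(1)A. \tag{25}$$

Since $c_t(v)\ge C^{-1}|v|^\gamma-C$, it follows that $A\le C\tau+o(1)A$. So $A\le C\tau$ for all $j$ beyond a random index that does not depend on $y$.

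The function $c_t$ is convex and bounded below, and $|\hat u(t)|\le R$. Hence, for $s\in[t,T]$,

$$c_t(\hat u(s))\ge c_t(\hat u(t))-C\min\Big\{1,\sup_{t\le s'\le T}|\hat u(s')-\hat u(t)|\Big\}.$$

The minimum tends to zero a.s. by Step 1. Hunt's lemma and (25) now give

$$c_t(\hat u(t))\le c_t(\bar u)+o(1)\qquad\text{on the event (21).} \tag{26}$$

**Step 5: Transversality.** For a Lévy process $Z$ of finite variation, $Z(\tau)/\tau$ converges a.s. to its drift as $\tau\downarrow0$ [12, Theorem 43.20]. Apply this to $L$ reversed at $T$, whose drift is $-\mu$. We obtain

$$\hat X(T)-\hat X(t)=\tau\{\hat u(T)+b(T,\hat X(T))-\mu+o(1)\}. \tag{27}$$

Fix $\omega$ outside the countably many null sets met above. By (27) there is an $R$ such that (21) occurs for all large $j$ and all $y$ with $|y-\hat X(T)|\le\tau$. For such $y$ in our dense set, put $v=(y-\hat X(T))/\tau$. Then $\bar u=\hat u(T)+v+o(1)$, so (26) and (3) yield

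$$\begin{aligned}0&\le c(\hat u(T)+v)-c(\hat u(T))-\nabla g(\hat X(T))\cdot v+o(1)\\&\le-\Lambda\cdot v+C|v|^\gamma+o(1).\end{aligned}$$

Let $\delta\in(0,1)$. For $y\ne\hat X(T)$ close to $\hat X(T)$, choose $j$ so that $\delta/2<|v|\le\delta$. Dividing by $|v|$ and using density, we get

$$\limsup_{K\ni y\to\hat X(T)}\frac{\Lambda\cdot(y-\hat X(T))}{|y-\hat X(T)|}\le C\delta^{\gamma-1}.$$

(If $\hat X(T)$ is isolated in $K$, there is nothing to prove.) Letting $\delta\downarrow0$ gives (8). This completes the proof of Theorem 1.1. $\square$

## 4 Applications to finance

In both examples $n=1$, $b=g=0$ and $c(u)=|u|^\gamma/\gamma$ with $1<\gamma<2$. Theorem 1.2(ii) provides a unique optimal control.

**Example 4.1 (Allowance prices under a hard cap).** Let $X$ be projected emissions in excess of a cap, and let $-u$ be the rate of abatement. Compliance is mandatory, so $K=(-\infty,0]$, and we take $f=0$. The allowance price is identified with the marginal abatement cost $\pi=-p$.

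For diffusion models with a finite penalty, Carmona, Delarue, Espinosa and Touzi [2] found that degeneracy of the noise can create an atom at the cap. With a hard cap and Lévy noise there is an exact criterion for the atom. The same criterion decides whether the price is a true martingale up to $T$.

**Theorem 4.2.** *In Example 4.1, suppose $P(x_0+L(T)>0)>0$. Then $\pi$ is a nonnegative martingale on $[0,T)$ with $\pi(0)>0$. Let $\pi(T)$ be its limit.*

*(i) If $L$ has finite variation, then $\pi(0)=\mathbb E[\pi(T)1_{\{\hat X(T)=0\}}]$. In particular, $P(\hat X(T)=0)>0$.*

*(ii) If $L$ has infinite variation, then $\hat X(T)<0$ and $\pi(T)=0$ a.s. In particular, $\pi$ is a strict local martingale on $[0,T]$.*

*Proof.* Here $a=0$, and $V(t,\cdot)$ is concave, nonincreasing and nonpositive. Lemma 2.2 and Theorem 2.3(i) show that $\pi$ is a nonnegative martingale on $[0,T)$. If $\pi(0)=0$, then $\hat u=0$, which is not admissible. Part (i) follows from Theorem 1.1.

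For (ii), $\pi$ converges, so $\hat u$ has bounded paths. Lemma 1.6 gives $\hat X(T)<0$ a.s. A concave function is differentiable wherever it has a Fréchet subgradient. Hence, by (5) and Theorem 2.3(i),

$$-C(T-t)^{1-\gamma/2}\le V(t,0)\le V(t,\hat X(t))+\pi(t)\hat X(t)\le\pi(t)\hat X(t).$$

Letting $t\uparrow T$ gives $\pi(T)=0$. The first passage times of $\pi$ localize it on $[0,T]$. $\square$

**Example 4.3 (Liquidation with random order flow).** A dealer's inventory $X$ receives client orders $L$ and must be closed at time $T$, so $K=\{0\}$. The dealer trades at rate $u$, with price impact proportional to $|u|^{\gamma-1}$. Inventory risk is penalized through a function $f$ that satisfies (A1) and is concave in $x$.

**Theorem 4.4.** *In Example 4.3, suppose $L\ne0$ has finite variation. Then the optimal trading rate converges a.s. as $t\uparrow T$, and for $k>0$,*

$$\mathbb E\sup_{t<T}|\hat u(t)|^k<\infty\quad\text{if and only if}\quad k<1.$$

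*Consequently, the range of exponents in (9) is sharp.*

*Proof.* Since $|p|=|\hat u|^{\gamma-1}$, Theorem 1.1 gives the convergence and the moments of order $k<1$.

Suppose $\sup|\hat u|$ is integrable, and put $G(t)=\mathbb E_t\sup|\hat u|$. From $\hat X(t)=-\mathbb E_t\int_t^T\hat u\,ds$ we get $|\hat X(t)|\le(T-t)G(t)$ for all $t<T$.

Choose $\delta>0$ with $\lambda(|z|>\delta)>0$, and let $S$ be the first time at which $|\Delta L|>\delta$. On $\{S<T\}$,

$$\frac{\delta}{T-S}\le G(S)+G(S^-).$$

The right side is integrable on this event, by optional stopping and the compensation formula. The left side is not, since $S$ is exponentially distributed. $\square$

**Remark 4.5.** In Theorem 4.4, $\mathbb E\sup|p|^2$ is finite exactly when $\gamma<3/2$, so square-root price impact is the borderline case.

The same argument explains the restriction $\gamma<2$. For any admissible control in Example 4.3, put $G(t)=\mathbb E_t\int_0^T|u|^\gamma ds$. Jensen's inequality gives $\delta^\gamma(T-S)^{1-\gamma}\le C(G(S)+G(S^-))$ on $\{S<T\}$. Hence, if $\gamma\ge2$ and $\lambda\ne0$, there is no admissible control at all.
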